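# A Short Proof of the Cut Characterization of Irreducible Infeasible Subsystems in Flow Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Joormann and Pfetsch proved that the irreducible infeasible subsystems of a network flow problem with arc bounds $\ell \le u$ correspond to the violated Gale-Hoffman inequalities of weakly connected node sets. We give a short, self-contained proof that treats the equality form and both inequality forms at once. It rests on two operations: moving along a line segment and changing the flow on a single arc. It needs no duality, no rank computation, no augmenting paths and no auxiliary network. The Gale-Hoffman theorem is not used either, and follows as a corollary.

## 1 Introduction

Every infeasible system of finitely many linear constraints contains an *irreducible infeasible subsystem* (IIS), that is, an infeasible subsystem that becomes feasible when any one of its constraints is deleted. For network flows, the IISs can be read off from the graph. This note gives an elementary proof of that fact.

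Let $G=(V,E)$ be a finite directed graph, let $b\in\mathbb R^V$, and let $\ell,u\in\mathbb R^E$ with $\ell\le u$. For $S\subseteq V$, let $\delta^+(S)$ and $\delta^-(S)$ be the sets of arcs leaving and entering $S$, and let $\delta(S)$ be their union. Sums of entries are written as $b(S)$, $x(\delta^+(S))$, and so on. The net outflow of $S$ under $x\in\mathbb R^E$ is

$$f_S(x):=x(\delta^+(S))-x(\delta^-(S)).$$

We write $f_v$ for $f_{\{v\}}$. Arcs with both ends in $S$ cancel, so $f_S=\sum_{v\in S}f_v$. The flow problem in equality form is

$$f_v(x)=b_v\quad\forall v\in V,\qquad \ell\le x\le u. \tag{$F_=$}$$

Its classical feasibility criterion is the following.

**Theorem 1** (Gale [3], Hoffman [5])**.** *Suppose that $b(V)=0$. Then $(F_=)$ is infeasible if and only if some $S\subseteq V$ satisfies*

$$b(S)>u(\delta^+(S))-\ell(\delta^-(S)). \tag{1}$$

Condition (1) says that $S$ cannot send out its supply. Its counterpart for a demand that cannot be met is

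$$b(S)<\ell(\delta^+(S))-u(\delta^-(S)). \tag{2}$$

Joormann and Pfetsch [7, Theorems 14 and 19, Corollary 17] showed that the IISs correspond to the sets $S$ that satisfy (1) or (2) and induce a weakly connected subgraph $G[S]$. This answered a question of Greenberg; see [7] for the history. Earlier, Wallace and Wets [10] had characterized the nonredundant Gale-Hoffman inequalities by connectivity of both sides of the cut.

The proof in [7] starts from the theorem of Gleeson and Ryan [4], which identifies IISs with the supports of the vertices of an alternative polyhedron. One direction constructs a basis of this polyhedron. The other excludes unwanted constraints in a series of lemmas, and a further argument handles equations. A revised version with Orlin appeared as [6]. Only the abstract of [6] was available to us, so our comparisons and theorem numbers refer to [7].

One can also approach the result through Theorem 1, by modifying the network so that the omitted constraints become vacuous and then splitting a violated cut into components. That route places the main work in Theorem 1, which needs a proof of its own (see Li and DeVos [8] for a recent one in the integral case). The argument below uses no outside result, and Theorem 1 comes out of it.

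Our starting point is that all constraints of an IIS except any given one can be made tight simultaneously. This fact is known. It appears in Amaldi, Pfetsch and Trotter [1], and Conforti, Di Summa and Zambelli [2] study such properties of minimally infeasible systems in greater generality. Matoušek and Gärtner [9] use it to prove Farkas' lemma, and [7, Lemma 21] uses it in a side discussion of general systems. We include a proof by line segments, for which we claim no novelty. Our contribution is to show that, together with a change on one arc, this fact gives the entire characterization.

Section 2 contains the proof and its specializations to the standard forms. Section 3 closes with a short outlook.

## 2 IISs of Flow Systems

A *node constraint* at $v$ is one of

$$f_v(x)=b_v,\qquad f_v(x)\ge b_v,\qquad f_v(x)\le b_v.$$

The *bounds* on an arc $e$ are $\mu_e\colon x_e\le u_e$ and $\lambda_e\colon x_e\ge\ell_e$. A *flow system* consists of all bounds and at least one node constraint at each node. Examples are $(F_=)$ and the systems $(F_\ge)$ and $(F_\le)$ obtained from it by replacing "$=$" with "$\ge$" and "$\le$", respectively. We make no assumption on $b(V)$.

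As usual, subsystems are index sets, so constraints belonging to different nodes or arcs count as different. A constraint is *tight* at a point if it holds there with equality.

**Lemma 2.** *Let $\mathcal I$ be an IIS of a finite system of linear equations and weak inequalities. For each $c\in\mathcal I$, there is a point that violates $c$ and at which all other constraints of $\mathcal I$ are tight.*

*Proof.* We claim that $\mathcal I$ remains an IIS if one of its inequalities $d$ is turned into an equation. The new system is certainly infeasible. Let $y$ solve $\mathcal I\setminus\{d\}$. Then $y$ violates $d$, and it shows that deleting the new equation restores feasibility. For any other $c\in\mathcal I$, let $x$ solve $\mathcal I\setminus\{c\}$. Since $x$ satisfies $d$ and $y$ does not, $d$ is tight at some point of the segment $[x,y]$. This point satisfies $\mathcal I\setminus\{c,d\}$, because both endpoints do. Hence deleting $c$ also restores feasibility, which proves the claim.

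By repetition, $\mathcal I$ remains an IIS when all its inequalities are turned into equations. So for each $c$ there is a point at which all of $\mathcal I\setminus\{c\}$ is tight. It violates $c$ because $\mathcal I$ is infeasible. ∎

**Definition 3** (GH-subsystems, following [7])**.** A subsystem of a flow system is a *GH-subsystem on $S\subseteq V$* if it has one of the following two forms.

- *Supply form:* $S$ satisfies (1). The subsystem consists of one node constraint of type "$=$" or "$\ge$" at each $v\in S$, the bounds $\mu_e$ for $e\in\delta^+(S)$, and the bounds $\lambda_e$ for $e\in\delta^-(S)$.
- *Demand form:* $S$ satisfies (2). The subsystem consists of one node constraint of type "$=$" or "$\le$" at each $v\in S$, the bounds $\lambda_e$ for $e\in\delta^+(S)$, and the bounds $\mu_e$ for $e\in\delta^-(S)$.

It is *connected* if $G[S]$ is weakly connected.

Since (1) and (2) are strict, $S$ is nonempty. Every GH-subsystem is infeasible: in supply form, a solution $x$ would give $b(S)\le f_S(x)\le u(\delta^+(S))-\ell(\delta^-(S))$, contrary to (1). The demand form is symmetric.

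### 2.1 IISs Are Connected GH-Subsystems

**Proposition 4.** *Every IIS $\mathcal I$ of a flow system is a connected GH-subsystem.*

*Proof.* Since $\ell\le u$, some node has a node constraint in $\mathcal I$. Let $S$ be the node set of a weak component of the subgraph induced by all such nodes. For each $v\in S$, choose a node constraint $\sigma_v\in\mathcal I$ at $v$, and let $x^v$ be the point that Lemma 2 gives for $c=\sigma_v$.

Let $e\in\delta(S)$, and let $v$ be its end in $S$. Change the $e$-entry of $x^v$ so that $f_v$ takes the value $b_v$. The new point satisfies all node constraints of $\mathcal I$, because the other end of $e$ has none. As $\mathcal I$ is infeasible, the new point violates a bound on $e$ that belongs to $\mathcal I$. This bound was tight at $x^v$, so

$$\mu_e\in\mathcal I\ \text{ if the entry was raised},\qquad \lambda_e\in\mathcal I\ \text{ if it was lowered}. \tag{3}$$

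Every bound in $\mathcal I$ is tight at all the points $x^v$. By (3), these points therefore agree on $\delta(S)$, and $\Delta:=b(S)-f_S(x^v)$ does not depend on $v$. Since $\sigma_w$ is tight at $x^v$ for all $w\in S\setminus\{v\}$, while $\sigma_v$ is violated,

$$b_v-f_v(x^v)=\Delta\ne0\qquad\forall v\in S.$$

Suppose that $\Delta>0$. Then each $\sigma_v$ is of type "$=$" or "$\ge$". Moreover, the entry in (3) was raised for $e\in\delta^+(S)$ and lowered for $e\in\delta^-(S)$. So $\mathcal I$ contains the upper bounds on $\delta^+(S)$ and the lower bounds on $\delta^-(S)$. As these are tight at $x^v$,

$$0<\Delta=b(S)-u(\delta^+(S))+\ell(\delta^-(S)),$$

which is (1). Thus $\mathcal I$ contains a GH-subsystem on $S$ in supply form. If $\Delta<0$, the roles of "$\ge$" and "$\le$" and of upper and lower bounds are exchanged, and we obtain (2) and the demand form.

In both cases the GH-subsystem is connected and infeasible. By irreducibility, it equals $\mathcal I$. ∎

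### 2.2 Connected GH-Subsystems Are IISs

**Proposition 5.** *Every connected GH-subsystem $\mathcal J$ of a flow system is an IIS.*

*Proof.* Let $S$ be the node set of $\mathcal J$. Being infeasible, $\mathcal J$ contains an IIS $\mathcal I$. By Proposition 4, $\mathcal I$ is a GH-subsystem on some $T\ne\emptyset$. From $\mathcal I\subseteq\mathcal J$ we get $T\subseteq S$ and $\delta(T)\subseteq\delta(S)$. Hence no arc joins $T$ and $S\setminus T$, and connectivity gives $T=S$. Both subsystems now have $|S|+|\delta(S)|$ constraints, so $\mathcal J=\mathcal I$. ∎

Propositions 4 and 5 together give the characterization.

**Theorem 6.** *A subsystem of a flow system with $\ell\le u$ is an IIS if and only if it is a connected GH-subsystem.*

### 2.3 The Standard Forms

The node constraints available in a flow system determine which forms of Definition 3 can occur. Theorem 6 therefore contains the following statements of [7].

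- The IISs of $(F_\ge)$ are its connected GH-subsystems in supply form [7, Theorem 14].
- The IISs of $(F_\le)$ are its connected GH-subsystems in demand form [7, Corollary 17].
- The IISs of $(F_=)$ are its connected GH-subsystems in either form [7, Theorem 19].
- If each equation of $(F_=)$ is split into two inequalities, the IISs are again the connected GH-subsystems in either form. In particular, no IIS mixes node constraints of types "$\ge$" and "$\le$" [7, Lemma 18].

In each of these four systems, a GH-subsystem is determined by $S$ and its form. Since $\ell\le u$, no set satisfies both (1) and (2). The correspondence between IISs and the weakly connected sets concerned is thus one-to-one.

**Remark 7.** Theorem 1 follows as well. If (1) holds, then $(F_=)$ contains a GH-subsystem and is infeasible. Conversely, if $(F_=)$ is infeasible, it contains an IIS, so by Proposition 4 some $S$ satisfies (1) or (2). When $b(V)=0$, condition (2) for $S$ is condition (1) for $V\setminus S$.

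## 3 Outlook

Lemma 2 holds for arbitrary linear systems. The network structure enters Proposition 4 in two places: an arc in $\delta(S)$ affects only one constrained node, and the arcs inside $S$ cancel in $\sum_{v\in S}f_v$. For flows with gains, the first property persists and the second does not. It would be interesting to see whether a weighted version of the argument describes the IISs in that setting as briefly.

## References

[1] E. Amaldi, M. E. Pfetsch, and L. E. Trotter, Jr., On the maximum feasible subsystem problem, IISs and IIS-hypergraphs, *Math. Program.* 95 (2003), 533–554.

[2] M. Conforti, M. Di Summa, and G. Zambelli, Minimally infeasible set-partitioning problems with balanced constraints, *Math. Oper. Res.* 32 (2007), 497–507.

[3] D. Gale, A theorem on flows in networks, *Pacific J. Math.* 7 (1957), 1073–1082.

[4] J. Gleeson and J. Ryan, Identifying minimally infeasible subsystems of inequalities, *ORSA J. Comput.* 2 (1990), 61–63.

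[5] A. J. Hoffman, Some recent applications of the theory of linear inequalities to extremal combinatorial analysis, *Proc. Sympos. Appl. Math.* 10 (1960), 113–127.

[6] I. Joormann, J. B. Orlin, and M. E. Pfetsch, A characterization of irreducible infeasible subsystems in flow networks, *Networks* 68 (2016), 121–129.

[7] I. Joormann and M. E. Pfetsch, On the relation of flow cuts and irreducible infeasible subsystems, preprint, TU Darmstadt, March 2014.

[8] Y. Li and M. DeVos, A zero-sum jump system on a digraph, arXiv:2612.12881, 2026.

[9] J. Matoušek and B. Gärtner, *Understanding and Using Linear Programming*, Springer, 2007.

[10] S. W. Wallace and R. J.-B. Wets, The facets of the polyhedral set determined by the Gale-Hoffman inequalities, *Math. Program.* 62 (1993), 215–222.
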